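# Limits of parameter transfer for non-Gaussian DAGs: the minimax rate on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary studies can sharpen the estimated edge weights of a linear non-Gaussian directed acyclic graph (DAG) when their covariances are close to that of the target. We determine the size of this gain under the layer-wise parametric similarity of Ren, He and Wang. The noises are sub-Gaussian, the covariances are well conditioned, and the precision matrices have bounded column $\ell_1$-norms. For every known target DAG with $p$ nodes, edge set $E$ and maximum degree $d$, the minimax squared Frobenius risk has order $|E|/\tilde n+\Psi$. Here $\Psi$ is the cost of a cheapest partition of the edges into stars. The result holds for any target sample size $n$ and boundedly many auxiliary samples of size $\tilde n\gtrsim n\vee d^2\log p$, with no logarithmic gap. For one auxiliary domain and known layers, we also find the order of the smallest edge weight that permits exact graph recovery. Finally, we construct models that satisfy all hypotheses of the parameter transfer theorem of Ren, He and Wang, but on which no estimator achieves either of its conclusions.

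## 1 Introduction

A gene regulatory network is often modeled by a linear DAG, whose edges say which genes regulate which and whose weights measure the effects. Non-Gaussian noise makes the DAG identifiable (Shimizu et al., 2006). It can then be reconstructed layer by layer in high dimensions (Zhao, He and Wang, 2022), and the sample complexity of learning it from a single study has been investigated by Oh, Han and Park (2025). For a rare disease subtype the sample may be too small, and one would like to borrow from related studies.

Ren, He and Wang (2023), henceforth RHW, proposed two ways of doing so. *Structural transfer* helps to find the topological layers. *Parameter transfer* uses an auxiliary domain whose divergence matrix from the target has $\ell_1$-size at most $h$, and helps to estimate the weight matrix $B$. Their Theorem 5 states that the squared Frobenius error is $O_p(|E|\beta_{\rm RHW}^2)$, and that the graph is recovered once all weights have order at least $\beta_{\rm RHW}$, where

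$$
\beta_{\rm RHW}=\sqrt{\frac{\delta_h}{d_0}}+\sqrt{\frac{\log p}{n+\tilde n}},\qquad \delta_h=(1+h)\Big(h\sqrt{\frac{\log p}{n}}\wedge h^2\Big).\tag{1.1}
$$

Here $d_0$ is the largest number of nonzero entries in a column of the target precision matrix. No lower bound accompanies this statement.

The closest optimality results concern undirected graphs. Li, Cai and Li (2023) introduced the divergence matrix and found the minimax rate for a precision matrix, in the worst case over graphs of a given degree. Zhao, Ma and Kolar (2024) obtained minimax rates when few precision entries differ between domains. These rates depend on the graph only through sparsity counts. Regulatory networks have very uneven degrees, and to our knowledge no existing result identifies the networks on which transfer is useful.

This article answers that question graph by graph. Our results assume RHW's regularity condition and similarity levels of at most $1/2$. There are three contributions.

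First, for every known DAG we prove matching upper and lower bounds on the risk, allowing a different similarity level at each layer. They match when there are boundedly many auxiliary samples of size $\tilde n\gtrsim n\vee d^2\log p$. For a common level $h\le n^{-1/2}$, the price of dissimilarity is $h^2$ times the vertex cover number. For larger $h$, it is of smaller order than $|E|/n$ exactly when every subgraph of maximum degree at most $h\sqrt n$ contains a vanishing fraction of the edges.

Second, for known layers and one auxiliary domain with $\tilde n\ge n\ge\log p$, the minimum signal for exact recovery has order $\sqrt{\log p/n}\wedge(h+\sqrt{\log p/\tilde n})$.

Third, both conclusions of RHW's Theorem 5 can fail, for every estimator, when $d_0$ diverges. Their theorems on layer recovery are not contradicted.

## 2 Two networks with the same sparsity

Consider two DAGs, padded with isolated nodes to a common size $p\asymp D^2$.

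- **Network I** has $D$ regulators, each with $D$ children of its own.
- **Network II** has one regulator with $D$ children, together with $D^2-D$ disjoint edges.

Both have two layers, $D^2$ edges and $d_0=D+1$. Take $h=n^{-1/2}$ and an unlimited auxiliary sample. Formula (1.1) gives squared error of order $D/n$ for both. The worst-case term $ph^2$ from the undirected theory gives $D^2/n$ for both.

The true rates are $D/n$ for Network I and $D^2/n$ for Network II. The reason is that similarity gives each *node* a budget of order $h$ for changing its weights. The edges of a hub share one budget, while each disjoint edge has its own. Thus transfer gains a factor $D$ on the first network and nothing on the second. No formula in $p$, $|E|$, $d_0$ and the number of layers can describe both.

## 3 A complexity measure for parameter transfer

### 3.1 Preliminaries

**Notations.** For a matrix $A$, let $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ be its spectral, Frobenius and entrywise maximum norms. Let $\|A\|_{1,\infty}$ be its largest column $\ell_1$-norm, and put $\|A\|_\star=\|A\|_{1,\infty}\vee\|A^\top\|_{1,\infty}$. These last two norms are submultiplicative, and $\|A\|_2\le\|A\|_\star$. Submatrices are written $A_{J,S}$ and $A_S=A_{S,S}$. For a set $F$ of positions, $[A]_F$ is the vector of entries in $F$, also regarded as a matrix supported on $F$. The constants $c,C>0$ depend only on the constant $M$ below.

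**DAG model.** The target is $x=B^*x+\epsilon\in\mathbb R^p$. The noises are independent, centered, continuous and non-Gaussian, with variances $\sigma_j^2$. The support of $B^*$ is the edge set $E\neq\emptyset$ of a DAG $G$, where the edge $l\to j$ is identified with position $(j,l)$. Let $d$ be the largest number of edges at a node, and let $\Sigma$ be the covariance of $x$. We observe $n$ copies of $x$. We also observe $\tilde n$ copies from each of $K$ auxiliary models of the same type, with arbitrary DAGs and covariances $\Sigma^{(k)}$. All observations are independent, and $\hat\Sigma^{(k)}$ is the sample second-moment matrix of domain $k$.

**Topological layers.** The layer $\mathcal A_t$, $0\le t<T$, consists of the nodes whose longest directed path to a leaf of $G$ has length $t$. Put $S_t=\bigcup_{s\ge t}\mathcal A_s$ and $\Theta^{S_t}=(\Sigma_{S_t})^{-1}$. The set $S_t$ is closed under taking parents, and a node $j\in\mathcal A_t$ has no child in it. Consequently

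$$
[\Theta^{S_t}]_{j,S_t}=\sigma_j^{-2}(I-B^*)_{j,S_t},\qquad j\in\mathcal A_t.\tag{3.1}
$$

The divergence matrices are $\Delta^{(k)}_{S_t}=\Theta^{S_t}\Sigma^{(k)}_{S_t}-I$. The next two conditions are RHW's Condition 1 and Definition 2, with explicit constants.

**Condition A.** For a constant $M\ge4$, the following hold in every domain. The covariance has eigenvalues in $[1/M,M]$. The standardized noises have sub-Gaussian norm at most $M$. For each $t$, the precision matrix of the variables in $S_t$ has $\|\cdot\|_{1,\infty}$-norm at most $M$.

**Condition B.** For each $t$, an index $k_t$ and a level $h_t\in(0,1/2]$ satisfy
$$\|\Delta^{(k_t)}_{S_t}\|_{1,\infty}+\|(\Delta^{(k_t)}_{S_t})^\top\|_{1,\infty}\le h_t.$$

Let $\mathcal P(G)$ be the class of models with target DAG $G$ that satisfy both conditions. Unless stated otherwise, $G$, $M$ and the pairs $(k_t,h_t)$ are known. We speak of a *common level* $h$ when all $h_t$ equal $h$.

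### 3.2 The star partition cost

For $m\ge1$ and $h>0$, define

$$
\psi_n(m,h)=\min\Big\{h^2,\ \ h\sqrt{\frac{\log(3+m/(h\sqrt n))}{n}},\ \ \frac mn\Big\}.
$$

This is the familiar rate for an $\ell_1$-ball of radius $h$ in $\mathbb R^m$ at noise level $n^{-1/2}$ (Donoho and Johnstone, 1994).

**Definition 1.** A *star* is a nonempty set $F\subseteq E$ of edges with a common endpoint. Its level $h_F$ is the smallest $h_t$ such that $S_t$ contains all endpoints of $F$. The *cost* of a partition $\mathcal F$ of $E$ into stars is $\sum_{F\in\mathcal F}\psi_n(|F|,h_F)$. The smallest cost is denoted by $\Psi=\Psi_n(G)$.

In words, each edge is charged to one of its endpoints, and each node pays for an $\ell_1$-ball. Minimizing a concave cost over such assignments resembles the minimum entropy orientation problem of Cardinal, Fiorini and Joret (2008).

Let $\tau$ be the smallest number of nodes that touch all edges. Let $\nu_b$ be the largest size of a *$b$-matching*, a set of edges with at most $b$ at any node.

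**Proposition 1.** *Suppose the level $h$ is common.*

*(a) If $h\le n^{-1/2}$, then $\Psi=\tau h^2$.*

*(b) If $h\ge n^{-1/2}$ and $b=\lfloor h\sqrt n\rfloor$, then*
$$\frac{\nu_b}{n}\le\Psi\le\frac{5\nu_b}{n}\sqrt{\log(3+|E|/\nu_b)}.$$

*(c) In all cases, $(|E|/d)\,\psi_n(d,h)\le\Psi\le\tau\,\psi_n(d,h)$.*

In case (b), it follows that $\Psi=o(|E|/n)$ if and only if $\nu_b=o(|E|)$. The networks of Section 2 have $\tau=D$ and $\tau=D^2-D+1$, respectively.

## 4 Optimal parameter transfer

### 4.1 Proposed estimator

We run projected gradient descent for least squares and denoise the gradient one star at a time. Define

$$
g(B)=[(I-B)\Sigma]_E,\qquad
\mathcal B=\{B:\ \operatorname{supp}B\subseteq E,\ \|I-B\|_2\le M,\ \|(I-B)^\top\|_{1,\infty}\le M^2\}.
$$

Each noise is uncorrelated with the parents of its node, so $g(B^*)=0$.

Fix a star partition. Give each star a layer $t$ that attains its level, and split it into its incoming and outgoing edges. Both parts keep this $t$, so the cost at most doubles. For a resulting star $F$, write $S=S_t$, $h=h_t$ and $\Sigma'=\Sigma^{(k_t)}$. Then

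$$
g_F(B)=[(I-B)\Sigma']_F+w_F,\qquad w_F=[(I-B)(\Sigma-\Sigma')]_F.
$$

The auxiliary sample estimates the first term. The correction $w_F$ lies in a linear image of a small $\ell_1$-ball. To describe it, let $J$ be the set of endpoints of $F$ other than its center, and put

$$
Q_F=\begin{cases}\Sigma'_{J,S},&\text{if the center is the child},\\ (I-B)_{J,S}\,\Sigma'_S,&\text{if the center is the parent}.\end{cases}
$$

Appendix A.2 shows that, for $B\in\mathcal B$,

$$
w_F=Q_Fu^*\quad\text{for some }u^*\text{ with }\|u^*\|_1\le2M^2h.\tag{4.1}
$$

Let $\hat Q_F$ be obtained by replacing $\Sigma'$ with $\hat\Sigma'=\hat\Sigma^{(k_t)}$.

**Algorithm 1.**

1. Set $B=0$, $q=1-1/(2M^2)$ and $R=\lceil M^2\log\tilde n\rceil$.
2. For $r=1,\dots,R$:
   - (a) Take $n_r=\lfloor(1-q)q^{R-r}n\rfloor$ unused target observations. If $n_r\geq 1$, let $\hat\Sigma_r$ be their second-moment matrix and put $y_F=[(I-B)(\hat\Sigma_r-\hat\Sigma')]_F$.
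   - (b) For each star $F$, use the first rule that applies. If $n_r=0$ or $\psi_{n_r}(|F|,h)=h^2$, set $\hat w_F=0$. If $\psi_{n_r}(|F|,h)=|F|/n_r$, set $\hat w_F=y_F$. Otherwise let $\hat w_F$ be the Euclidean projection of $y_F$ onto $\{\hat Q_Fu:\|u\|_1\le2M^2h\}$.
   - (c) Put $\hat g_F=[(I-B)\hat\Sigma']_F+\hat w_F$. Replace $B$ by the Frobenius projection of $B+\hat g/M$ onto $\mathcal B$.
3. Return $\hat B=B$.

The batches use at most $n$ observations, and all projections are onto convex sets. Outgoing stars couple the regressions of different children. They produce the gain on Network I, where each regression has only one coefficient.

### 4.2 Theoretical properties

We need one condition on the auxiliary sample size, and none on the target sample size. All proofs are in the Appendix.

**Condition C.** $\tilde n\ge C_0d^2\log p$, for a sufficiently large $C_0=C_0(M)$.

#### 4.2.1 Estimation of the weights

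**Theorem 1 (Upper bound).** *Under Conditions A–C, for every $G$ and $n\ge1$, Algorithm 1 with a star partition of cost $\Psi'$ satisfies*
$$\mathbb E\|\hat B-B^*\|_F^2\le C\big(|E|/\tilde n+\Psi'\big).$$

**Theorem 2 (Lower bound).** *For every $G$, all levels $h_t\in(0,1/2]$, and $n+K\tilde n\ge d^2$,*
$$\inf_{\hat B}\sup_{\mathcal P(G)}\mathbb E\|\hat B-B^*\|_F^2\ge c\Big(\frac{|E|}{n+K\tilde n}+\Psi\Big).$$
*This remains true if every auxiliary DAG equals $G$ and the noise law is known. The bound $c\Psi$ remains true if the auxiliary distributions are also known.*

Hence, under Condition C with $\tilde n\gtrsim n$ and $K$ bounded,

$$
\inf_{\hat B}\sup_{\mathcal P(G)}\mathbb E\|\hat B-B^*\|_F^2\ \asymp\ \frac{|E|}{\tilde n}+\Psi_n(G),\tag{4.2}
$$

with constants that do not depend on the graph or its depth. The proof of Theorem 2 also gives a greedy partition of cost $O(\Psi)$, so the minimum in Definition 1 need not be computed.

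**Remark 1.** For a common level, the proof of Theorem 1 can use $t=0$ for every star. It then needs only $\|\Delta^{(k_0)}_{S_0}\|_{1,\infty}\le h$ from Condition B. The models in Theorem 2 satisfy all of Condition B and have identical edge sets. So neither similarity of the upper layers at that level, nor any of RHW's structural similarities, improves (4.2).

The informative domain and its level can be learned without any separation between good and bad domains.

**Proposition 2.** *Assume Conditions A and C and $n\ge2$. Suppose $\|\Delta^{(k)}_{S_0}\|_{1,\infty}\le h\le1/2$ for an unknown $k$ and an unknown $h>0$. There is an estimator, using only $G$, $M$ and the data, with risk at most*
$$C\Big\{\frac{|E|}{\tilde n}+\Psi+\frac{\log(2K\lceil\log_2\tilde n\rceil)}{n}\Big\},$$
*where $\Psi$ is evaluated at the common level $h$.*

#### 4.2.2 Recovery of the graph

Now suppose the layers are known but the edges are not. Put

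$$
\beta_{\min}=\min_{(j,l)\in E}|B^*_{jl}|,\qquad \beta^\circ=\sqrt{\frac{\log p}{n}}\wedge\Big(h+\sqrt{\frac{\log p}{\tilde n}}\Big).
$$

**Theorem 3 (Minimum signal).** *Let $K=1$, $p\ge8$ and $\tilde n\ge n\ge\log p$, and let the level $h$ be common.*

*(a) There is an estimator that, given the layers, recovers $G$ with probability at least $1-1/p$ whenever Conditions A and B hold and $\beta_{\min}\ge C\beta^\circ$.*

*(b) There are models with identical layers that satisfy Conditions A and B and $\beta_{\min}\ge\beta^\circ/48$, over which every estimator of $G$ has worst-case error probability at least $1/2$.*

These results combine with any consistent estimator of the layers. Apply Theorem 3(a) to the estimated layers, and then Algorithm 1 to the estimated graph. When that graph is correct, the output equals the estimator of Theorem 1. Thus, under the assumptions of both theorems and as $p\to\infty$, the squared error is $O_p(|E|/\tilde n+\Psi)$ without prior knowledge of $G$.

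#### 4.2.3 Theoretical comparisons

Table 1 compares the rates for one auxiliary domain and a common level.

**Table 1.** Stated and optimal rates.

| | Squared error of $\hat B$ | Minimum signal |
|---|---|---|
| RHW, structural transfer only | $\lvert E\rvert\log p/n$ | $\sqrt{\log p/n}$ |
| RHW, Theorem 5 | $\lvert E\rvert\{\delta_h/d_0+\log p/(n+\tilde n)\}$ | $\beta_{\rm RHW}$ |
| Optimal (Theorems 1–3) | $\lvert E\rvert/\tilde n+\Psi$ | $\beta^\circ$ |

- The auxiliary term of the error needs no factor $\log p$ once the graph is recovered.
- For $h\le n^{-1/2}$, RHW's dissimilarity term has order $(|E|/d_0)h^2$, while the correct term is $\tau h^2$. Unless entries of the precision matrix cancel, $d_0>d$ and hence $\tau>|E|/d_0$. Their term is then a *lower* bound on the risk.
- The minimum signal does not improve with $d_0$. Its optimal order is reached by using just one of the two samples.

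## 5 A counterexample

RHW also assume irrepresentability and several separation conditions on distance covariances. The next example shows that these assumptions do not rescue (1.1).

Let $D=\lfloor n^{1/4}\rfloor$, $h=n^{-1/2}$, $\alpha=h/24$, $K=1$ and $\tilde n=n^2$. Every noise has the law

$$
(Z+Y)/\sqrt2,\qquad Z\sim N(0,1),\quad Y\text{ uniform on }\{-1,1\}\text{ and independent of }Z.\tag{5.1}
$$

This law is also used for lower bounds by Oh, Han and Park (2026). The auxiliary DAG has the following disjoint components:

- a root with $D$ children, one of weight $1/4$ and the others of weight $1/(4D)$;
- $n$ single edges of weight $1/4$, called *variable edges*;
- an isolated node $o$;
- three further roots, with outgoing weights $(1/4)$, $(1/4+\alpha)$ and $(1/4,\alpha)$.

A target of the first kind adds $\alpha$ to the weights of any subset of the variable edges. The target of the second kind instead adds an edge of weight $\alpha$ from the root of the first variable edge to $o$. The last three components ensure that the population quantities used to tune RHW's procedure are the same for all these targets.

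**Theorem 4.** *For all large $n$, these models satisfy the hypotheses of RHW's Theorem 5 with uniform constants. That theorem would give $\|\hat B-B^*\|_F=O_p(n^{-1/8})$ and $\Pr(\hat G=G)\to1$. However, for all estimators $\hat B$ and $\hat G$,*
$$\max\Pr\big(\|\hat B-B^*\|_F\ge1/100\big)\ge1/12,\qquad\max\Pr(\hat G\ne G)\ge0.4,$$
*where the maxima are over these models.*

The example concerns the statement of their theorem. We have not examined its proof, which is in a separate supplement.

## 6 Discussion

The value of parameter transfer depends on how many edges can share one node's similarity budget. A network dominated by a few regulators can gain a large factor. A network with a constant fraction of its edges between low-degree nodes gains at most a constant factor unless $h\ll n^{-1/2}$, however large its hubs are.

The rate (4.2) is a worst case over weights and noise laws on a fixed graph. Special noise laws, such as the uniform law, may allow faster rates. We have not determined the graph-wise rate when some edges are too weak to be recovered, nor the best way to pool a growing number of auxiliary domains.

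## Appendix: Proofs

We use two standard inequalities.

*Bernstein's inequality* (Vershynin, 2018, Section 2.8). An average of $n$ independent centered variables of bounded sub-exponential norm exceeds $C(\sqrt{y/n}+y/n)$ in modulus with probability at most $2\exp(-y)$.

*The Hanson–Wright inequality* (Rudelson and Vershynin, 2013). A quadratic form with matrix $A$, in independent centered variables of bounded sub-Gaussian norm, deviates from its mean by more than $C(\|A\|_F\sqrt y+\|A\|_2y)$ with probability at most $2\exp(-y)$.

Under Condition A, $a^\top x$ has sub-Gaussian norm at most $C\|a\|_2$ in every domain. Products of two such forms are therefore sub-exponential.

### A.1 Properties of the cost and proof of Proposition 1

For $a\ge1$ we have $\log(3+ax)\le a\log(3+x)$. It follows that $\psi_n(m,h)$ is nondecreasing in $m$ and $h$, that $\psi_n(m,h)/m$ is nonincreasing in $m$, and that

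$$
\psi_n(m,2h)\le4\psi_n(m,h),\qquad\psi_{n'}\le\frac n{n'}\psi_n\ \ (n'\le n),\qquad\psi_n(m,h)\ge h^2\wedge n^{-1}.\tag{A.1}
$$

The smallest number of stars in a partition is $\tau$, and each star has at most $d$ edges. This gives (c). It also gives (a), because $\psi_n=h^2$ when $h\le n^{-1/2}$.

For (b), fix a maximum $b$-matching. A star with $m$ edges contains at most $m\wedge b\le n\psi_n(m,h)$ edges of the matching. This proves the lower bound.

At most $2\nu_b/b$ nodes meet $b$ edges of the matching. By maximality, an edge touching none of these nodes belongs to the matching. As single-edge stars, such edges cost at most $\nu_b/n$ in total. The other edges, if any, form $s\le2\nu_b/b$ stars. By concavity, these cost at most
$$\frac{2bs}{n}\sqrt{\log\Big(3+\frac{|E|}{bs}\Big)}\le\frac{4\nu_b}{n}\sqrt{\log\Big(3+\frac{|E|}{\nu_b}\Big)}.\qquad\square$$

### A.2 Proof of Theorem 1

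The vector $u^*$ in (4.1) may have $p$ coordinates, but the risk must depend only on $|F|$. The next lemma achieves this. It uses Maurey's randomization (Pisier, 1981), as in convex aggregation (Tsybakov, 2003), with a different mesh for each column.

**Lemma 1.** *Let $z\in\mathbb R^m$ be an average of $n$ i.i.d. centered vectors whose projections on unit vectors have sub-exponential norm at most $L$. Let $Q$ be a fixed matrix with $m$ rows and $\|Q\|_2\le1$. Put $\lambda=\log(3+m/(h\sqrt n))$ and $\psi=h\sqrt{\lambda/n}$, and suppose $\psi\le h^2\le1$. Then, for any $A\ge1$,*
$$\mathbb E\sup_{\|u\|_1\le Ah}\{2\langle z,Qu\rangle-\|Qu\|_2^2\}\le C(A,L)\,\psi.$$

*Proof.* Let $s=h\sqrt{n/\lambda}\ge1$, so that $h^2/s=s\lambda/n=\psi$. Discard the zero columns of $Q$. For each remaining column $Q_i$, put

$$
\mu_i=\|Q_i\|_2^2,\qquad \gamma_i=\frac h{s\mu_i},\qquad\ell_i=\log\Big(3+\frac m{s\mu_i}\Big).
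$$

Then $\mu_i\le1$ and $\sum_i\mu_i\le m$. Also $\ell_i\le2\lambda+\log(1/\mu_i)$, so $\sqrt{\mu_i}\,\ell_i\le3\lambda$.

For an integer vector $k$, define $X(k)=\sum_ik_i\gamma_iQ_i$ and $\ell(k)=\sum_i|k_i|\ell_i$. Since $\exp(-\ell_i)\le\frac13\wedge\frac{s\mu_i}m$,

$$
\sum_k\exp(-\ell(k))\le\prod_i\{1+3\exp(-\ell_i)\}\le\exp(3s).
$$

For $X\ne0$ we have $2\langle z,X\rangle-\|X\|_2^2\le\langle z,X/\|X\|_2\rangle^2$. Bernstein's inequality and a union bound show that, with probability at least $1-2\exp(-\omega)$, every $k$ satisfies

$$
2\langle z,X(k)\rangle-\|X(k)\|_2^2\le C\Big(\frac{y_k}n+\frac{y_k^2}{n^2}\Big),\qquad y_k=\ell(k)+3s+\omega.\tag{A.2}
$$

Given $u$ with $\|u\|_1\le Ah$, round each $u_i/\gamma_i$ to an adjacent integer $k_i$, independently and without bias. Write $\mathbb E'$ for expectation over the rounding. Then $\mathbb E'|k_i|=|u_i|/\gamma_i$, and both $k_i$ and $|k_i|$ have variance at most $|u_i|/\gamma_i$. Hence $\mathbb E'X(k)=Qu$ and

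$$
\mathbb E'\|X(k)-Qu\|_2^2\le Ah^2/s,\qquad\mathbb E'\ell(k)\le3As\lambda,\qquad\operatorname{Var}'\ell(k)\le9As\lambda^2.
$$

Averaging (A.2) over the rounding gives, simultaneously for all such $u$,

$$
2\langle z,Qu\rangle-\|Qu\|_2^2\le C(\psi+\psi^2+\omega/n+\omega^2/n^2).
$$

Integrate over $\omega$ and use $1/n\le\psi\le1$. $\square$

**Step 1: population identities.** We have $\sigma_j^2\le\Sigma_{jj}\le M$. The identity $(I-B^*)\Sigma(I-B^*)^\top=\operatorname{diag}(\sigma_j^2)$ and (3.1) then show that $B^*\in\mathcal B$.

If $P$ is the parent set of $j$, row $j$ of $g(B)$ is $(B^*-B)_{j,P}\Sigma_P$. Therefore

$$
\|B+g(B)/M-B^*\|_F\le(1-M^{-2})\|B-B^*\|_F.\tag{A.3}
$$

For a star $F$, let $\Delta=\Delta^{(k_t)}_{S}$ and $\Gamma=(I+\Delta)^{-1}-I$. Since $h\le1/2$, we have $\|\Gamma\|_{1,\infty}\le2h$. From $\Sigma'_S=\Sigma_S(I+\Delta)$ we obtain $\Sigma_S-\Sigma'_S=\Sigma'_S\Gamma$. The rows of $I-B$ indexed by $S$ are supported in $S$. If the center of $F$ is a parent $l$, then (4.1) holds with $u^*$ equal to column $l$ of $\Gamma$. If the center is a child $j$, the symmetry of $\Sigma_S-\Sigma'_S$ gives (4.1) with $u^*=\Gamma(I-B)_{j,S}^\top$. In both cases $\|Q_F\|_2\le M^2$.

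**Step 2: one star.** Let $\zeta=\max_t\|\hat\Sigma^{(k_t)}-\Sigma^{(k_t)}\|_{\max}$ and $\mathcal Z=\{\zeta\le1/(4Md)\}$. By Bernstein's inequality, $d\le p$ and Condition C,
$$\Pr(\mathcal Z^c)\le2p^3\exp(-c\tilde n/d^2)\le1/\tilde n.$$

Work on $\mathcal Z$. Condition on the auxiliary data and on the batches before $r$, which fixes $B$. We have $y_F=w_F+z_F-v_F$, where

$$
z_F=[(I-B)(\hat\Sigma_r-\Sigma)]_F,\qquad v_F=[(I-B)(\hat\Sigma'-\Sigma')]_F.
$$

Put $m=|F|$ and $\psi=\psi_{n_r}(m,h)$, with $\psi=h^2$ if $n_r=0$. We claim that

$$
\|\hat w_F-w_F\|_2\le\|v_F\|_2+\eta_F\quad\text{for some }\eta_F\geq 0\text{ with }\mathbb E\eta_F^2\le C\psi.\tag{A.4}
$$

Under the first rule of step 2(b), this follows from $\|w_F\|_2\le Ch$. Under the second, it follows from $\mathbb E\|z_F\|_2^2\le Cm/n_r$.

Under the third rule, $h/\sqrt{n_r}\le\psi<m/n_r$, so $h^2/m\le\psi$. Drop the subscript $F$. Since $\|\hat Q-Q\|_{\max}\le M^2\zeta$ and $m\le d$, every $u$ with $\|u\|_1\le4M^2h$ satisfies

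$$
\|(\hat Q-Q)u\|_\infty\le Ch/m,\qquad\|(\hat Q-Q)u\|_2^2\le C\psi.\tag{A.5}
$$

The point $\bar w=\hat Qu^*$ is in the constraint set. Write the projection of $\bar w+z$ onto that set as $\bar w+\hat Qu$, with $\|u\|_1\le4M^2h$. Projections are nonexpansive, so

$$
\|\hat w-w\|_2\le\|v\|_2+2\|\bar w-w\|_2+\|\hat Qu\|_2.
$$

The middle term is at most $C\sqrt\psi$ by (A.5). For the last term, the projection inequality $\|\hat Qu\|_2^2\le\langle z,\hat Qu\rangle$ and (A.5) give

$$
2\|\hat Qu\|_2^2\le4\langle z,\hat Qu\rangle-2\|\hat Qu\|_2^2\le4\langle z,Qu\rangle-\|Qu\|_2^2+\frac{Ch}m\|z\|_1+C\psi.
$$

For a unit vector $a$, $\langle a,z\rangle$ is a centered average of products of two linear forms in $x$ with bounded coefficient norms. This uses that $F$ lies in one row or one column. So Lemma 1 applies to $2z$ and $Q/M^2$. Together with $\mathbb E\|z\|_1\le Cm/\sqrt{n_r}$, it gives $\mathbb E\|\hat Qu\|_2^2\le C\psi$. This proves (A.4).

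**Step 3: iteration.** Stack the $v_F$ into $v(B)$ and the $\eta_F$ into $\eta$. Since $\hat g_F-g_F=v_F+\hat w_F-w_F$,
$$\|\hat g-g\|_F\le2\|v(B)\|_2+\|\eta\|_2.$$
Entry $(j,l)$ of $v(B)-v(B^*)$ has modulus at most $\zeta\sqrt d$ times the Euclidean norm of row $j$ of $B-B^*$. Hence $\|v(B)-v(B^*)\|_2\le d\zeta\|B-B^*\|_F$. By (A.3), on $\mathcal Z$ the next iterate $B^+$ satisfies

$$
\|B^+-B^*\|_F\le q\|B-B^*\|_F+\|v(B^*)\|_2+\|\eta\|_2.
$$

Bounded fourth moments give $\mathbb E\|v(B^*)\|_2^2\le C|E|/\tilde n$. Moreover,
$$\mathbb E\big(\|\eta\|_2^2\,1_{\mathcal Z}\big)\le Cq^{-(R-r)}\Psi'.$$
For $n_r\ge1$ this follows from (A.1), because $n/n_r\le Cq^{-(R-r)}$. For $n_r=0$, use $h^2\le n\psi_n(m,h)$ and $n\le Cq^{-(R-r)}$.

Let $\rho_r$ be the $L^2$-norm of $\|B-B^*\|_F1_{\mathcal Z}$ after round $r$. Then

$$
\rho_r\le q\rho_{r-1}+C\sqrt{|E|/\tilde n}+Cq^{-(R-r)/2}\sqrt{\Psi'}.
$$

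Since $\rho_0\le M\sqrt{|E|}$ and $q^R\le\tilde n^{-1/2}$, summing the geometric series gives $\rho_R^2\le C(|E|/\tilde n+\Psi')$. On $\mathcal Z^c$ the loss is at most $4M^2|E|$, which contributes at most $C|E|/\tilde n$. $\square$

### A.3 Proof of Theorem 2

Let $P_B$ be the model with weights $B$ and noise law (5.1).

**Lemma 2.** *Let $B$ and $B'$ be supported on a common DAG, with $\|B\|_\star,\|B'\|_\star\le1/2$. Let $S$ be closed under parents in that DAG.*

*(a) Both models satisfy the bounds of Condition A on $S$ with $M=4$.*

*(b) With target $P_B$ and auxiliary $P_{B'}$, we have $\|\Delta_S\|_{1,\infty}+\|\Delta_S^\top\|_{1,\infty}\le24\|(B-B')_S\|_\star$.*

*(c) If $B'-B$ has a single nonzero entry $\alpha$, and $|\alpha|\le1/6$, then $\int(dP_{B'})^2/dP_B\le\exp(16\alpha^2)$.*

*Proof.* The noise has unit variance and satisfies $\mathbb E\exp(s\epsilon_j)\le\exp(s^2/2)$. We have $\Theta^S=(I-B_S)^\top(I-B_S)$ and $\|(I-B_S)^{-1}\|_\star\le2$. Thus $\|\Theta^S\|_\star\le9/4$ and $\|\Sigma_S\|_\star\le4$, including when $S$ is the full node set. This gives (a).

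Next, $\|\Theta^S-\Theta'^S\|_\star\le3\|(B-B')_S\|_\star$ and $\Delta_S=(\Theta^S-\Theta'^S)\Sigma'_S$. This gives (b).

For (c), let $(j,l)$ be the changed position and $f$ the noise density. Under $P_B$ the likelihood ratio is $f(\epsilon_j-\alpha x_l)/f(\epsilon_j)$, and $\epsilon_j$ is independent of $x_l$. The density $f$ is a mixture of normal densities of variance $1/2$. Joint convexity of $(u,v)\mapsto u^2/v$ therefore gives $\int f(y-a)^2/f(y)\,dy\le\exp(2a^2)$. Finally, $\mathbb E\exp(sx_l)\le\exp(2s^2)$, so
$$\mathbb E\exp(2\alpha^2x_l^2)\le(1-16\alpha^2)^{-1/2}\le\exp(16\alpha^2).\qquad\square$$

We also use a two-point bound. Suppose a parameter equals $\alpha$ with prior probability $w$ and $0$ otherwise, with data densities $p_1$ and $p_0$. By Jensen's inequality, its Bayes risk under squared loss satisfies

$$
\alpha^2w(1-w)\int\frac{p_1}{1-w+wp_1/p_0}\ \ge\ \frac{\alpha^2w(1-w)}{1-w+w\int p_1^2/p_0}.\tag{A.6}
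$$

The next lemma builds a star partition together with the probabilities for a hard prior. It adapts the primal–dual method for vertex cover (Bar-Yehuda and Even, 1981).

**Lemma 3.** *Let $E'\subseteq E$, $b=h\sqrt n$ and $a(\pi)=b\wedge\sqrt{\log(1/\pi)}$. There are numbers $\pi_e\in(0,1/3]$ and a partition $\mathcal F$ of $E'$ into stars such that, with $a_e=a(\pi_e)$,*
$$\sum_{e\in E':\,e\ni v}\pi_ea_e\le b\ \text{ for every node }v,\qquad\sum_{F\in\mathcal F}\psi_n(|F|,h)\le\frac6n\sum_{e\in E'}\pi_ea_e^2.$$

*Proof.* The function $\pi a(\pi)$ is continuous and increasing on $(0,1/3]$, and tends to zero at zero. Raise all $\pi_e$ together from zero. When $\sum_{e\ni v}\pi_ea_e$ reaches $b$ at a node $v$ with unfrozen edges, freeze those edges as a star $F_v$. Process ties one at a time. Stop at $1/3$ and make each remaining edge a star by itself. The first assertion holds by construction.

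Suppose $F_v$ was formed at the value $\pi$, and put $a=a(\pi)$. Every edge at $v$ has $a_e\ge a$, so $\sum_{e\ni v}\pi_ea_e^2\ge ab$. Also $|F_v|\pi a\le b$. If $a=b$, then $n\psi_n(|F_v|,h)\le b^2=ab$. Otherwise $a=\sqrt{\log(1/\pi)}\ge1$ and $|F_v|/b\le1/\pi$, so
$$n\psi_n(|F_v|,h)\le b\sqrt{\log(3+1/\pi)}\le\sqrt2\,ab.$$
Each edge has two endpoints, so these stars cost at most $(2\sqrt2/n)\sum_e\pi_ea_e^2$ in total. A remaining edge satisfies $n\psi_n(1,h)\le b^2\wedge1\le3\pi_ea_e^2$. Since $2\sqrt2+3<6$, the lemma follows. $\square$

**The prior.** Let $h_e$ be the level of the star $\{e\}$. The sets $S_t$ are nested, so $h_F=\max_{e\in F}h_e$. Split $E$ into the classes $E_r=\{e:2^{-r}\le h_e<2^{1-r}\}$, $r\ge1$. Apply Lemma 3 to each class with $b_r=2^{-r}\sqrt n$. By (A.1), the combined partition has a cost $\Psi'$ satisfying

$$
\Psi\le\Psi'\le\frac{24}n\sum_{e\in E}\pi_ea_e^2.\tag{A.7}
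$$

Draw independent variables $\xi_e\sim\mathrm{Bernoulli}(\pi_e/4)$ and condition on the event

$$
\sum_{e\in E_r:\,e\ni v}a_e\xi_e\le2b_r\quad\text{for all }r\text{ and }v.\tag{A.8}
$$

Let $B^0$ have weight $1/(4d)$ on every edge, and give every auxiliary domain the law $P_{B^0}$. The target has weights
$$B^\xi_e=\frac1{4d}+\alpha_e\xi_e,\qquad\alpha_e=\frac{a_e}{100\sqrt n}.$$
Its DAG is exactly $G$. If an edge of $E_r$ lies within $S_t$, then $2^{-r}\le h_t$. Summing (A.8) over these classes gives $\|(B^\xi-B^0)_{S_t}\|_\star\le4h_t/100$. By Lemma 2, all these models belong to $\mathcal P(G)$.

**The Bayes risk.** Condition (A.8) is preserved when a one is changed to a zero. So, given the other coordinates, $\xi_e$ is either forced to be zero or is $\mathrm{Bernoulli}(\pi_e/4)$. In particular $\Pr(\xi_e=1)\le\pi_e/4$.

Call $e\in E_r$ *free* if, at each of its endpoints, the sum in (A.8) over the other edges is at most $b_r$. Each such sum has mean at most $b_r/4$. By Markov's inequality, $e$ is free with probability at least $1/2$. Since $a_e\le b_r$, a free edge is not forced to be zero.

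When estimating $B^\xi_e$, reveal all other coordinates of $\xi$. This can only lower the Bayes risk. If $e$ is free, (A.6) applies with $w=\pi_e/4$, and Lemma 2(c) gives
$$\int p_1^2/p_0\le\exp(16n\alpha_e^2)\le\exp(a_e^2)\le1/\pi_e.$$
The conditional Bayes risk is thus at least $\alpha_e^2\pi_e/8$. Summing over edges and using (A.7), the Bayes risk is at least $c\Psi'\ge c\Psi$.

This bound holds for every $\tilde n$. Letting $\tilde n\to\infty$ and comparing with Theorem 1 shows that $\Psi'\le C\Psi$, as claimed after (4.2).

**The auxiliary term.** Put $N=n+K\tilde n\ge d^2$ and $\alpha=1/(6\sqrt N)$. Give all domains the same weights $1/(4d)+\alpha\xi_e$, with independent $\xi_e\sim\mathrm{Bernoulli}(1/2)$. These models belong to $\mathcal P(G)$. Reveal the other coordinates as before. Now $\int p_1^2/p_0\le\exp(16N\alpha^2)\le2$, so (A.6) gives a risk of at least $\alpha^2/6$ per edge. $\square$

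### A.4 Proof of Proposition 2

On half of the target sample, run Algorithm 1 with $t=0$ and an optimal partition, for each domain and each level $2^{-i}$, $1\le i\le\lceil\log_2\tilde n\rceil$. This gives $N=K\lceil\log_2\tilde n\rceil$ candidates in $\mathcal B$. The smallest grid level that is at least $h$ is at most $2h\vee\tilde n^{-1}$. By Remark 1 and (A.1), one fixed candidate therefore has risk at most $C(|E|/\tilde n+\Psi)$.

Select the candidate that minimizes the average of $\|(I-B)x\|_2^2$ on the other half. With $U=B^*-B$,
$$\|(I-B)x\|_2^2-\|\epsilon\|_2^2=\|Ux\|_2^2+2\epsilon^\top Ux.$$
The mean of this quantity is $\|U\Sigma^{1/2}\|_F^2$, which lies between $\|U\|_F^2/M$ and $M\|U\|_F^2$. It is a quadratic form in the standardized noises, whose matrix has Frobenius norm at most $C\|U\|_F$ and spectral norm at most $C$.

By Hanson–Wright, with probability at least $1-2\exp(-y)$, each candidate's average is within $\|U\|_F^2/(2M)+C(y+\log N)/n$ of its mean. On this event the selected candidate has squared error at most $C$ times the smallest squared error, plus $C(y+\log N)/n$. Integrate over $y$. $\square$

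### A.5 Proof of Theorem 3

(a) We follow the argument of Cai, Liu and Luo (2011). Use the target sample if the first term attains the minimum in $\beta^\circ$, and the auxiliary sample otherwise. Denote its size, covariance and sample second-moment matrix by $n'$, $\Sigma'$ and $\hat\Sigma'$. With probability at least $1-1/p$,
$$\|\hat\Sigma'-\Sigma'\|_{\max}\le\zeta:=C\sqrt{\log p/n'}.$$

For each $S=S_t$, choose any $\hat\Theta$ with $\|\hat\Theta\|_{1,\infty}\le M$ and $\|\hat\Sigma'_S\hat\Theta-I\|_{\max}\le M\zeta$. On the event above, $\Theta'=(\Sigma'_S)^{-1}$ is such a matrix. Moreover,
$$\|\hat\Theta-\Theta'\|_{\max}=\|\Theta'(\Sigma'_S\hat\Theta-I)\|_{\max}\le2M^2\zeta.$$
For the auxiliary sample we also have $\|\Theta^S-\Theta'\|_{\max}=\|\Delta_S\Theta'\|_{\max}\le Mh$. In either case $\|\hat\Theta-\Theta^S\|_{\max}\le C_1\beta^\circ$, with $C_1=C_1(M)$.

By (3.1), for $j\in\mathcal A_t$ and $l\ne j$, the entry $\Theta^S_{jl}$ has modulus at least $\beta_{\min}/M$ if $l$ is a parent of $j$, and is zero otherwise. So thresholding at $C_1\beta^\circ$ recovers all edges when $\beta_{\min}>2MC_1\beta^\circ$.

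(b) Let $\beta=\beta^\circ/48$. Let $B^0$ consist of the edge $1\to2$ with weight $1/4$. For $3\le i\le p$, let $B^i$ add the edge $1\to i$ with weight $\beta$. The targets $B^i$ have identical layers. By Lemma 2(c) and Jensen's inequality, $\mathrm{KL}(P_{B^i}\|P_{B^0})\le16\beta^2$. At least one of two cases holds.

- If $24\beta\le h\wedge\sqrt{\log p/n}$, use the auxiliary law $P_{B^0}$. Lemma 2(b) gives Condition B.
- If $24\beta\le\sqrt{\log p/\tilde n}$, let the auxiliary law equal the target law.

In either case, the mutual information between a uniform $i$ and the data is at most $(\log p)/18$. By Fano's inequality, the error probability is at least
$$1-\frac{(\log p)/18+\log2}{\log(p-2)}\ge\frac12.\qquad\square$$

### A.6 Proof of Theorem 4

We check RHW's hypotheses with their exponent $\eta$ equal to $1/4$. Numbered conditions in this proof are theirs.

*Sizes.* We have $T=2$, $p\asymp|E|\asymp n$, $d_0=D+1$ and $\delta_h\asymp1/n$. Hence $\beta_{\rm RHW}\asymp n^{-5/8}$ and $\sqrt{|E|}\,\beta_{\rm RHW}\asymp n^{-1/8}$, while $\beta_{\min}=\alpha\gg\beta_{\rm RHW}$. Their requirements $n\lesssim\tilde n$, $\log p=O(n^{1/6})$ and $n\gtrsim d_0^3\log^6(p\vee n)$ all hold.

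*Conditions 1 and 6.* Lemma 2 gives our Conditions A and B with $h_0=h_1=n^{-1/2}$. Condition 6 further requires $h_t\lesssim d_t\sqrt{\log n/n}\lesssim1$, where $d_1=1$. This holds. Its requirement on non-informative domains is vacuous.

*Condition 2.* Let $J$ be the support of a row of the target matrix $\Theta^{S_t}$. The condition requires that, in each domain, regressing any other variable of $S_t$ on $x_J$ gives coefficients with $\ell_1$-norm at most a constant less than one. For $t=1$ the variables are independent. For $t=0$, the set $J$ is either a whole component of the target graph or a leaf together with its parent. The only possible nonzero coefficient is then the weight of a sibling leaf, which is at most $1/2$.

*Conditions 3, 4 and 7.* Let $e_{j,t}$ be the residual from regressing $x_j$ on the other variables in $S_t$. Put
$$V_{j,t}=\max_{l\in S_t\setminus\{j\}}\operatorname{dcov}^2(e_{j,t},x_l),$$
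and define $V'_{j,t}$ in the same way in the auxiliary domain. The two DAGs have the same two layers, so the auxiliary DAG is structure-informative for every node. The three conditions then follow from four facts.

1. $V_{j,t}=V'_{j,t}=0$ for $j\in\mathcal A_t$.
2. Uniformly over the nodes $j\in\mathcal A_1$ and over the models, $V_{j,0}$ and $V'_{j,0}$ converge to the same positive constant.
3. The thresholds that these quantities must exceed tend to zero. They have orders at most $d_0^{3/2}\beta_{\rm RHW}$, $d_0^3\sqrt{\log p/\tilde n}$ and $n^{-1/4}$.
4. At the top layer, the auxiliary threshold has order $\tilde n^{-1/4}$ and is negligible against the target threshold of order $n^{-1/4}$.

Facts 3 and 4 follow from the sizes above. Fact 1 holds because $e_{j,t}=\epsilon_j$ for $j\in\mathcal A_t$.

For fact 2, a root $j$ with child weights $\beta_i$ has
$$e_{j,0}=\frac{\epsilon_j-\sum_i\beta_i\epsilon_i}{1+\sum_i\beta_i^2}.$$
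One child $i_0$ has weight $1/4+o(1)$, and the other squared weights sum to $o(1)$. So $(e_{j,0},x_{i_0})$ is within $o(1)$ in $L^2$ of
$$\big(\tfrac{16}{17}(\epsilon_j-\epsilon_{i_0}/4),\ \epsilon_j/4+\epsilon_{i_0}\big).$$
By the Darmois–Skitovich theorem, two independent linear forms in independent variables can share only Gaussian summands. This pair is therefore dependent and has positive distance covariance (Székely, Rizzo and Bakirov, 2007). For every other $l$, the pair $(e_{j,0},x_l)$ is within $o(1)$ in $L^2$ of an independent pair. Finally, with primes denoting independent copies of $(U,W)$,
$$\operatorname{dcov}^2(U,W)=\mathbb E|U-U'||W-W'|+\mathbb E|U-U'|\,\mathbb E|W-W'|-2\,\mathbb E|U-U'||W-W''|.$$
By Cauchy–Schwarz, this is Lipschitz on bounded subsets of $L^2$. Fact 2 follows.

*Impossibility.* Choose a uniformly random target of the first kind. Clip the estimated weights of the variable edges to $[1/4,1/4+\alpha]$, and let $L$ be their total squared error. Then $L\le\|\hat B-B^*\|_F^2$ and $L\le n\alpha^2=1/576$. Lemma 2(c) and (A.6) give $\mathbb EL\ge n\alpha^2/6$. Hence $\Pr(L\ge n\alpha^2/12)\ge1/12$. Since $n\alpha^2/12>10^{-4}$, the first bound follows.

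For the second bound, compare the target equal to the auxiliary model with the target of the second kind. Their graphs differ. By Lemma 2(c), the total variation distance between the two data laws is at most $\frac12\sqrt{\exp(1/36)-1}<0.1$. Every estimator therefore errs with probability at least $0.4$ under one of them. $\square$
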